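# A Short Convergence Proof for Primal-Dual Affine Scaling on Monotone LCP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Monteiro and Wright on primal-dual affine scaling for monotone linear complementarity problems. From a strictly feasible starting point, their algorithm reduces the complementarity gap below any tolerance within an explicit number of iterations, and the gap converges superlinearly if a strictly complementary solution exists. A single sign argument replaces the weighted least-squares analysis of the search direction. The proof also strengthens the theorem. Under the same assumptions, and for every value $\delta\in(0,1)$ of its parameter, the algorithm either stops at a solution or converges to a strictly complementary solution with a Q-quadratically convergent gap. The same holds for the associated potential reduction algorithm when the potential parameter lies strictly between $n$ and $n+1$.

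**Key words:** linear complementarity, interior-point methods, primal-dual affine scaling, quadratic convergence

## 1 Introduction

Fast local convergence of primal-dual interior-point methods on problems with nonunique solutions was established in the early 1990s. Mehrotra [3] and Ye et al. [12] treated linear programming, and Ye and Anstreicher [11] treated the monotone linear complementarity problem (LCP). These papers concern predictor-corrector methods. Monteiro and Wright [6] then showed that superlinear convergence can be obtained from affine scaling steps alone, with no centering.

The purpose of this paper is to simplify the proof of their result. We are given $q\in\mathbb{R}^n$ and a matrix $M\in\mathbb{R}^{n\times n}$, not necessarily symmetric, with $z^TMz\ge0$ for all $z$. The monotone LCP asks for $(x,y)$ with

$$y=Mx+q,\qquad x\ge0,\quad y\ge0,\qquad x^Ty=0. \tag{1}$$

A pair is *strictly feasible* if $y=Mx+q$, $x>0$ and $y>0$. We measure its gap and its lack of centrality by

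$$g=x^Ty,\qquad \kappa=\frac{g}{\min_i x_iy_i}\ge1 .$$

The algorithm of [6] has a parameter $\delta$, and keeps its iterates in a neighborhood

$$\mathcal N(\delta,\eta)=\{(x,y)\text{ strictly feasible}\mid \kappa g^\delta\le1/\eta\}.$$

The main theorem of that paper [6, Theorem 3.6] gives monotone convergence of the gap to zero, an iteration bound, and a local rate. The local rate requires a strictly complementary solution. The Q-order is $2-2\delta$ for $\delta\in(0,1/2)$ in general, and $2-\delta$ for $\delta\in(0,1)$ when $M$ is skew-symmetric.

The difficulty lies in bounding the search direction near a solution set that need not be a single point. The established route, due to Ye and Anstreicher [11] and followed in [6], has three stages. One bounds the step in the variables that tend to zero, identifies the rest of the step as the solution of a weighted least-squares problem, and then bounds that solution. In [6], the last bound is made uniform in the weights, and a second quadratic program is introduced for the skew-symmetric case. The theorem there rests on sixteen auxiliary results, three of them quoted without proof.

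Our proof uses three short lemmas, with no auxiliary optimization problem and no separate treatment of skew-symmetric matrices. In Section 2, we show directly from monotonicity that the step in the large variables is at most a constant times the step in the small ones. Substituting the Newton equation then gives the required bound on the direction. In Section 3, we prove the theorem with Q-order $2-\delta$ for every monotone problem with a strictly complementary solution and every $\delta\in(0,1)$. A few more lines show that the rate is in fact Q-quadratic. Section 4 extends this conclusion to the potential reduction algorithm of [6], and Section 5 to longer steps.

Several ingredients come from earlier work. The relabeling into large and small variables is used by Bonnans and Gonzaga [1]. The inequality of our Lemma 2.1 appears inside the proof of [6, Lemma 2.11], where it is derived by the least-squares route. Our proof of it combines compactness with a comparison of signs, in the spirit of Stewart's proof [8] that scaled projections are bounded. The simplification comes from applying this idea to the Newton equations themselves, and from the substitution in Lemma 2.2, which removes the need to estimate the small-variable step separately.

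Rates of order two are known for related algorithms. Potra [7] gave a wide-neighborhood affine scaling method with Q-order two for monotone LCP with a strictly complementary solution. Tütüncü [10] gave a Q-quadratic potential reduction method for degenerate linear programs, using different search directions. Our results concern the algorithms of [6] without modification, and we have not found a quadratic rate for these in the literature.

Throughout, $\|\cdot\|$ is the maximum norm. A quantity evaluated at the iterate $(x^k,y^k)$ carries the index $k$, as in $g_k$ and $\kappa_k$.

## 2 Technical Results

This section contains the bounds on the search direction. We work under the two assumptions of [6]. The first is always in force, and the second is used only where stated.

**Assumption 1** *Problem (1) has a strictly feasible point.*

**Assumption 2** *Problem (1) has a strictly complementary solution, that is, a solution $(x^*,y^*)$ with $x^*+y^*>0$.*

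The affine scaling direction at a strictly feasible point is defined by

$$\Delta y=M\Delta x,\qquad \frac{\Delta x_i}{x_i}+\frac{\Delta y_i}{y_i}=-1,\quad i=1,\dots,n. \tag{2}$$

It exists and is unique because $M+\operatorname{diag}(y_i/x_i)$ is positive definite. Write $(x(\alpha),y(\alpha))=(x,y)+\alpha(\Delta x,\Delta y)$, and set

$$\theta_i=\frac{\Delta x_i\Delta y_i}{x_iy_i},\qquad \phi=\frac1g\sum_i x_iy_i\theta_i,\qquad \chi=\max\{0,-\theta_1,\dots,-\theta_n\}.$$

The numbers $\phi$ and $\chi$ are those of [6]. Both are at most $\|\theta\|$.

We first record some standard consequences of (2); compare [4]. Expanding the products gives

$$x_i(\alpha)y_i(\alpha)=x_iy_i(1-\alpha+\alpha^2\theta_i),\qquad x(\alpha)^Ty(\alpha)=g\,(1-\alpha+\alpha^2\phi). \tag{3}$$

Hence, for $\alpha\ge0$,

$$1-\alpha-\alpha^2\chi>0\quad\Longrightarrow\quad (x(\alpha),y(\alpha))\text{ is strictly feasible}, \tag{4}$$

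since no product, and therefore no coordinate, vanishes on $[0,\alpha]$.

Each $\theta_i$ is a product of two numbers with sum $-1$, so $\theta_i\le1/4$. Also $\sum_jx_jy_j\theta_j=\Delta x^TM\Delta x\ge0$, so $-x_iy_i\theta_i\le\sum_{j\ne i}x_jy_j\theta_j\le g/4$. Therefore

$$0\le\phi\le1/4,\qquad 0\le\chi\le\kappa/4. \tag{5}$$

For the rest of this section, let Assumption 2 hold and fix $(x^*,y^*)$. Define the *large* variables $s$ and the *small* variables $t$ by

$$(s_i,t_i)=\begin{cases}(x_i,y_i)&\text{if }x_i^*>0,\\ (y_i,x_i)&\text{if }y_i^*>0,\end{cases}$$

and relabel directions in the same way. The fixed solution becomes $(s^*,0)$ with $s^*>0$. Relabeling does not change the products $x_iy_i$, so the graph of $M$ becomes a subspace $\mathcal V\subset\mathbb{R}^n\times\mathbb{R}^n$ with

$$a^Tb\ge0\qquad\text{for all }(a,b)\in\mathcal V. \tag{6}$$

At every strictly feasible point, both $(s-s^*,t)$ and $(\Delta s,\Delta t)$ belong to $\mathcal V$. In terms of the relative step $u_i=\Delta s_i/s_i$, equation (2) gives

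$$\Delta t_i=-t_i(1+u_i),\qquad \theta_i=-u_i(1+u_i). \tag{7}$$

**Lemma 2.1** *Under Assumption 2, there is a constant $C_1>0$ such that $\|\Delta s\|\le C_1\|\Delta t\|$ at every strictly feasible point.*

*Proof.* Otherwise there is a sequence of strictly feasible points along which $\Delta s\neq0$ and $\|\Delta t\|/\|\Delta s\|\to0$. Along a subsequence, $(\Delta s,\Delta t)/\|\Delta s\|$ converges to some $(a,0)\in\mathcal V$ with $a\ne0$. Fix one point so far along this subsequence that $a_i\Delta s_i>0$ whenever $a_i\ne0$. At this point, (7) gives

$$a^T(t+\Delta t)=-\sum_i t_ia_iu_i<0 .$$

The pair $(s-s^*+\Delta s+\lambda a,\ t+\Delta t)$ lies in $\mathcal V$ for every $\lambda$, and for large $\lambda$ it violates (6). ∎

**Lemma 2.2** *Under Assumption 2, let $r=\min_is_i^*$ and $C_2=2C_1/r$. At any strictly feasible point, with $m=\min_is_i$, the following hold:*

*(a) $\|t\|\le g/r$ and $m\ge r/\kappa$;*

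*(b) if $C_2g/m\le1$, then $\|u\|\le C_2g/m$ and $\|\theta\|\le2C_2g/m$.*

*Proof.* By (6), $(s-s^*)^Tt\ge0$, so $rt_i\le (s^*)^Tt\le g$. Since $s_it_i\ge g/\kappa$, it follows that $s_i\ge r/\kappa$. This proves (a).

Lemma 2.1, (7) and (a) give

$$\|u\|\le\frac{\|\Delta s\|}{m}\le\frac{C_1\|\Delta t\|}{m}\le\frac{C_2g}{2m}\,(1+\|u\|).$$

If $C_2g/m\le1$, the right-hand side is at most $C_2g/(2m)+\|u\|/2$. Thus $\|u\|\le C_2g/m\le1$, and then $\|\theta\|\le2\|u\|$ by (7). ∎

## 3 The Basic Algorithm

For $\delta\in(0,1)$, the step length of Monteiro and Wright is

$$\bar\alpha=\frac{\delta}{\delta+\chi+(1+\delta)\phi}\in(0,1]. \tag{8}$$

By (3), this step multiplies the gap by

$$\rho=1-\bar\alpha+\bar\alpha^2\phi .$$

If $\bar\alpha=1$, then $\chi=\phi=0$. In that case (3), (4) and continuity show that $(x(1),y(1))$ solves (1).

**Algorithm PDA** (with the step length (8))

> **initially:** Choose $\delta\in(0,1)$ and a strictly feasible $(x^0,y^0)$;
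>
> **for** $k=0,1,2,\dots$
>
> > Compute the direction (2) and the step length (8) at $(x^k,y^k)$;
> >
> > Set $(x^{k+1},y^{k+1})=(x^k(\bar\alpha_k),y^k(\bar\alpha_k))$, and stop if $\bar\alpha_k=1$;
>
> **end for**

The next lemma describes one step and shows that the algorithm is well defined.

**Lemma 3.1** *Let $\delta\in(0,1)$ and let $(x,y)$ be strictly feasible. Then*

*(a) $\rho\le1-\delta/(3\kappa)$ and $\rho\le4\|\theta\|/\delta$;*

*(b) if $\bar\alpha<1$, then $(x(\bar\alpha),y(\bar\alpha))$ is strictly feasible, and the step does not increase $\kappa g^\delta$.*

*Proof.* (a) By (5), the denominator in (8) is at most $1+\kappa/4+1/2\le2\kappa$. Hence $\rho\le1-3\bar\alpha/4\le1-\delta/(3\kappa)$. Also

$$\rho\le(1-\bar\alpha)+\phi\le\frac{\chi+2\phi}{\delta}+\phi\le\frac{4\|\theta\|}{\delta}.$$

(b) Here $0<1-\bar\alpha\le\rho<1$. Rearranging (8), we find

$$\bar\alpha(\chi+\phi)=\delta(1-\bar\alpha-\bar\alpha\phi)\le\delta(1-\bar\alpha)(1-\bar\alpha\phi).$$

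Multiply by $\bar\alpha$ and use $\bar\alpha(1-\bar\alpha\phi)=1-\rho$ to get $\bar\alpha^2(\chi+\phi)\le\delta\rho(1-\rho)$. Therefore

$$1-\bar\alpha-\bar\alpha^2\chi=\rho-\bar\alpha^2(\chi+\phi)\ \ge\ \rho\,(1-\delta+\delta\rho)\ \ge\ \rho^{1+\delta}>0, \tag{9}$$

where $1-\delta+\delta\rho\ge\rho^\delta$ is the weighted arithmetic-geometric mean inequality. Strict feasibility follows from (4). By (3) and (9), each product $x_iy_i$ is multiplied by at least $\rho^{1+\delta}$, while $g$ is multiplied by $\rho$. So $\kappa g^\delta=g^{1+\delta}/\min_ix_iy_i$ does not increase. ∎

We can now prove the main theorem. As in [6], put $\pi_0=n/\kappa_0$ and $\eta=1/(\kappa_0g_0^\delta)$.

**Theorem 3.2** *Let Algorithm PDA be applied to the monotone problem (1), with any $\delta\in(0,1)$ and any strictly feasible starting point. Then*

*(a) the gap $g_k$ decreases monotonically to zero, possibly in finitely many steps;*

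*(b) for every $\epsilon\in(0,g_0)$, the number of iterations needed to reach $g_k\le\epsilon$ is at most*

$$\left\lceil\frac{3n}{\delta\pi_0}\left(\frac{g_0}{\epsilon}\right)^{\delta}\log\frac{g_0}{\epsilon}\right\rceil .$$

*If Assumption 2 also holds and the algorithm does not stop at a solution, then*

*(c) there is a constant $C$, depending only on $M$ and $q$, such that*

$$g_{k+1}\le\frac{C}{\delta\eta}\,g_k^{2-\delta}\qquad\text{for all }k\ge0;$$

*(d) the iterates converge to a strictly complementary solution, and $g_{k+1}=O(g_k^2)$, with a constant that may also depend on $\delta$ and the starting point.*

*Proof.* By Lemma 3.1, the gap decreases, and every iterate other than a terminal solution satisfies

$$\kappa_k\le\kappa_0(g_0/g_k)^\delta=g_k^{-\delta}/\eta. \tag{10}$$

(a), (b) Let $K=\kappa_0(g_0/\epsilon)^\delta$. If $g_k>\epsilon$, then $\kappa_j\le K$ for all $j\le k$, and Lemma 3.1(a) gives

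$$\epsilon<g_k\le g_0\exp\left(-\frac{k\delta}{3K}\right).$$

Thus $k<(3K/\delta)\log(g_0/\epsilon)$, which proves (b). Since $\epsilon$ is arbitrary, (a) follows.

(c) We have

$$g_{k+1}\le\frac{8C_2}{\delta}\,\frac{g_k^2}{m_k}\qquad\text{for all }k\ge0. \tag{11}$$

When $C_2g_k/m_k\le1$, this follows from Lemmas 3.1(a) and 2.2(b). Otherwise it follows from $g_{k+1}\le g_k$. By Lemma 2.2(a) and (10),

$$\frac{g_k}{m_k}\le\frac{\kappa_kg_k}{r}\le\frac{g_k^{1-\delta}}{r\eta}. \tag{12}$$

So (c) holds with $C=8C_2/r$.

(d) By (a) and (c), $g_{k+1}/g_k\to0$, so the right-hand side of (12) is summable. Lemma 2.2(b) therefore applies for all large $k$, and gives $\sum_k\|u^k\|<\infty$. Now

$$s_i^{k}=s_i^0\prod_{j<k}(1+\bar\alpha_ju_i^j),$$

and all the factors are positive. Hence each $s_i^k$ has a finite positive limit. Since $t^k\to0$ by Lemma 2.2(a), the iterates converge to a strictly complementary solution. In particular $\inf_km_k>0$, and (11) gives $g_{k+1}=O(g_k^2)$. ∎

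Parts (a)–(c) contain both cases of [6, Theorem 3.6], because $g_k^{2-\delta}\le g_0^\delta g_k^{2-2\delta}$. Part (d) goes beyond that theorem. The polynomial bound of [6] also follows: if $L>1$ and $\max\{g_0,1/\epsilon\}\le2^L$, then $\delta=1/L$ gives $O(nL^2/\pi_0)$ iterations in (b).

Assumption 2 is not repeated in the statement of [6, Theorem 3.6], but it enters the proof through [6, Theorem 2.12], and the local rate fails without it. For $n=1$, $M=1$ and $q=0$, every iterate has $\phi=1/4$ and $\chi=0$, so the gap decreases by a fixed positive factor. See [5] for the general phenomenon.

When $M$ is skew-symmetric, Assumption 2 follows from Assumption 1. The linear program $\min\{q^Tx\mid Mx+q\ge0,\ x\ge0\}$ is then feasible and self-dual. By the Goldman–Tucker theorem [2], a feasible primal-dual pair of linear programs has strictly complementary optimal solutions. The average of these two solutions gives the required $x^*$.

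## 4 A Quadratically Convergent Potential Reduction Algorithm

The same lemmas cover the second algorithm of [6]. It uses the Tanabe–Todd–Ye potential, whose parameter we write as $n+\sigma$ with $\sigma>0$:

$$\psi(x,y)=(n+\sigma)\log x^Ty-\sum_i\log x_iy_i .$$

By (3), the derivative of $\psi$ along the direction (2) is $-\sigma$. The Armijo search below therefore terminates.

**Algorithm PDPR**

> **initially:** Choose $\beta>1$, $\mu\in(0,1)$, $\delta\in(0,1)$ and a strictly feasible $(x^0,y^0)$;
>
> **for** $k=0,1,2,\dots$
>
> > Compute (2) and (8) at $(x^k,y^k)$; if $\bar\alpha_k=1$, stop with the solution $(x^k(1),y^k(1))$;
> >
> > Put $\tau_k=\max\{1/2,\bar\alpha_k\}$, and let $\alpha_k$ be the first $\alpha$ among $\tau_k,\tau_k/\beta,\tau_k/\beta^2,\dots$ for which $(x^k(\alpha),y^k(\alpha))>0$ and
> > $$\psi(x^k(\alpha),y^k(\alpha))-\psi(x^k,y^k)\le-\mu\sigma\alpha;$$
> >
> > Set $(x^{k+1},y^{k+1})=(x^k(\alpha_k),y^k(\alpha_k))$;
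>
> **end for**

The stopping test handles the case $\tau_k=1$, which [6] excludes by hypothesis. The following theorem contains [6, Corollary 4.5]. As in that paper, the idea is to show that the first trial step is eventually accepted.

**Theorem 4.1** *Suppose that Assumption 2 holds, that $\sigma,\delta\in(0,1)$, and that Algorithm PDPR does not stop at a solution. Then its iterates converge to a strictly complementary solution, and $g_{k+1}=O(g_k^2)$.*

*Proof.* We have $\psi=\sigma\log g+\sum_i\log(g/(x_iy_i))\ge\log(\kappa g^\sigma)$, since each term of the sum is nonnegative. As $\psi$ decreases,

$$\kappa_kg_k^\sigma\le\exp\psi(x^0,y^0). \tag{13}$$

If $\alpha\ge0$ and $1-\alpha-\alpha^2\chi>0$, then by (3) and (4) the trial point is strictly feasible and

$$\psi(x(\alpha),y(\alpha))-\psi(x,y)\le(n+\sigma)\log(1-\alpha+\alpha^2\phi)-n\log(1-\alpha-\alpha^2\chi). \tag{14}$$

We first show that $g_k\to0$. By (3) and (5), $g_{k+1}\le(1-3\alpha_k/4)g_k$. Suppose that $g_k$ has a positive limit. Then $\phi_k$ and $\chi_k$ are bounded, by (5) and (13). So the right-hand side of (14) is $-\sigma\alpha+O(\alpha^2)$ as $\alpha\to0$, uniformly in $k$. Hence there is $\hat\alpha\in(0,1/2]$ such that every trial step in $(0,\hat\alpha]$ is accepted at every iteration. It follows that $\alpha_k\ge\hat\alpha/\beta$ for all $k$, which forces $g_k\to0$, a contradiction.

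Lemma 2.2(a) and (13) now give $g_k/m_k=O(g_k^{1-\sigma})\to0$, so $\theta^k\to0$ by Lemma 2.2(b). Thus $\bar\alpha_k\to1$ and $\rho_k\to0$, and $\tau_k=\bar\alpha_k$ for large $k$. By (9), $1-\bar\alpha_k-\bar\alpha_k^2\chi_k\ge(1-\delta)\rho_k>0$. At $\alpha=\bar\alpha_k$, the right-hand side of (14) is therefore at most

$$\sigma\log\rho_k-n\log(1-\delta),$$

which tends to $-\infty$. So $\alpha_k=\bar\alpha_k$ for all large $k$. From some iterate on, the algorithm coincides with Algorithm PDA, and Theorem 3.2(d) applies. ∎

## 5 Concluding Remarks

The proof of Theorem 3.2 also allows longer steps. By (5), the factor $1-\alpha+\alpha^2\phi$ decreases on $[0,1]$, so the bounds of Lemma 3.1(a) hold for every step in $[\bar\alpha,1]$. The theorem therefore remains true, with the same proof, for any steps $\alpha_k\in[\bar\alpha_k,1)$ that keep the iterates in $\mathcal N(\delta,\eta)$, where $\eta=1/(\kappa_0g_0^\delta)$.

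One such method is Tunçel's constant potential algorithm [9] for linear programming. As explained in [6, Section 5], it takes the longest step that stays in this neighborhood. For $\delta\in(0,1)$ and a strictly feasible starting point, it therefore either terminates finitely or has a Q-quadratically convergent gap. The order obtained for it in [6] was $2-\delta$.
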